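# The Bike Sharing Problem with Any Number of Abandoned Bikes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $m$ identical agents and $1\le b\le m$ bikes at the left end of the interval $[0,1]$. An agent moves forward by walking at speed $1$ or by riding bike $i$ at speed $v_i>1$, and it may leave a bike on the road for an agent behind it. The goal is to minimize the arrival time of the last agent while abandoning at most $\ell$ bikes. Czyzowicz et al. gave polynomial time algorithms for $\ell=0$ (the Bike Sharing problem) and $\ell=1$, and asked for algorithms for larger $\ell$.

We solve the problem for every $\ell$ and all bike speeds. The optimum is determined by an explicit linear program with $O(b^2)$ constraints, and an optimal schedule can be computed in strongly polynomial time. For $\ell=0$ we compute an optimal list of rides with $O(m)$ arithmetic operations and at most $m-1$ handovers. This number of handovers is best possible in the worst case. With unrestricted abandonment, some instances force $\Omega(m^2)$ handovers, which matches our algorithm.

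## 1 Introduction

A group with too few bikes, or with bikes of unequal quality, can travel faster by taking turns. Czyzowicz et al. [2] formalized this as follows. There are $m$ agents and $b\le m$ bikes at the point $0$, and every agent must reach the point $1$. Agents walk at speed $1$. Bike $i$ carries one agent at speed $v_i$, where $v_1\ge\dots\ge v_b>1$, and stays where it is when nobody rides it. In the *Bike Sharing* (BS) problem the bikes must also reach $1$. In the *Relaxed Bike Sharing* (RBS) problem they may be abandoned, possibly subject to a limit $\ell$ on their number.

It can pay to abandon several bikes. Take three agents and bikes of speeds $4,2,2$. If at most one bike is abandoned, a bike of speed $2$ crosses the whole interval, which takes time $1/2$. Now consider the following plan.

- The first agent rides the fast bike to $9/13$ and then walks.
- The second rides a slow bike to $9/13$, rides the fast bike to $12/13$, and then walks.
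- The third rides a slow bike to $12/13$ and finishes on the fast bike.

All three arrive at time $25/52<1/2$. The example shows the main difficulty. Riders of slow bikes fall behind and then compete for the same fast bikes, so the abandonment points cannot be chosen independently.

### 1.1 Related work

The closest work is [2], which solves the BS problem in polynomial time using a recursive construction and repeated linear programming. It also solves the RBS problem for $\ell=1$, and for arbitrary $\ell$ when all bikes but one are sufficiently fast. Its authors remark, without details, that a case analysis extends their method to $\ell=2$, and they leave the general problem open. We know of no later solution. Our model and the two bounds in Lemma 2 come from [2], and our linear program generalizes their lower bound for one abandoned bike.

Chvátal [1] used linear programming to study one bicycle shared by people of different speeds. Higgins [4] studied identical agents with identical bikes, including schedules with few handovers. Our algorithm for the BS problem extends his cyclic scheme to unequal bikes.

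We also borrow from preemptive scheduling. Agents can be viewed as jobs, bikes as machines, and position as time. Section 3 then applies McNaughton's wrap-around rule [5]. In Section 4, joining pieces of several bikes into one route resembles the composite processors of Gonzalez and Sahni [3]. Our problem has a constraint that is absent there: a bike can pass only to an agent who reaches it no earlier than its previous rider. Finally, we use Megiddo's parametric search [6] to find the optimal value.

### 1.2 Outline and results of the paper

All results concern the model of [2], recalled in Section 2. Running times count arithmetic operations and comparisons, and schedules are output as lists of rides.

Let $w_i=1-1/v_i$, and let $\sigma^*$ be the largest $\sigma$ for which there are $1\ge z_1\ge\dots\ge z_b\ge0$ with

$$\sum_{i=1}^b w_iz_i\ \ge\ m\sigma, \tag{1}$$

$$\sum_{i=1}^j w_iz_i-\sum_{p=1}^q w_pz_{j+1-p}\ \ge\ (j-q)\sigma\qquad(1\le q<j\le b). \tag{2}$$

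Our main theorem says that this linear program describes the problem exactly.

**Theorem 1.** *The optimal arrival time for the RBS problem is $1-\sigma^*$. With an abandonment limit $0\le\ell<b$ it is $\max\{1-\sigma^*,\,1/v_{b-\ell}\}$. In each case a strongly polynomial algorithm constructs an optimal schedule with $O(mb)$ handovers in $O(b^3\log b+mb)$ operations.*

*Proof.* Combine Theorems 5 and 6. ∎

When no bike may be abandoned, there is a much simpler algorithm.

**Theorem 2.** *An optimal schedule for the BS problem with at most $m-1$ handovers can be constructed in $O(m)$ operations.*

*Proof.* See Theorem 4. ∎

Both handover bounds are tight in the worst case, the first up to a constant factor.

**Theorem 3.** *For all $1\le b<m$, some BS instance requires $m-1$ handovers in every optimal schedule. For every $r\ge2$, some RBS instance with $m=3r$, $b=2r$ and no abandonment limit requires $r(r-1)/2$ handovers in every optimal schedule.*

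*Proof.* See Theorems 7 and 8. ∎

Section 2 gives the definitions. Sections 3 and 4 treat the BS and RBS problems, Section 5 proves the lower bounds on handovers, and Section 6 lists open questions.

## 2 Definitions and preliminary observations

A *schedule* of *size* $N$ consists of points $0=x_0<\dots<x_N=1$ and an $m\times N$ matrix. Entry $(i,c)$ says whether agent $i$ walks on $[x_{c-1},x_c)$ or which bike it rides there. Agents move forward at full speed and do not wait. Let $t_i(x)$ be the time at which agent $i$ reaches $x$.

We measure progress by the time saved over walking. The *gain* of agent $i$ at $x$ is $\lambda_i(x)=x-t_i(x)$. It grows at *rate* $w_k$ per unit distance on bike $k$ and at rate $0$ on foot, where $1>w_1\ge\dots\ge w_b>0$. The *total gain* is $\lambda_i(1)$, and the *future gain* at $x$ is $\lambda_i(1)-\lambda_i(x)$. The *value* of a schedule is $\min_i\lambda_i(1)$. Its arrival time is one minus its value.

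A *handover* occurs when a bike changes rider, from a *giver* to a *receiver*. It is called a pickup-switch in [2].

**Definition 1** ([2])**.** A schedule is *feasible* if:

1. a bike used in a column $c>1$ is used in column $c-1$;
2. no bike appears twice in a column;
3. at every handover, the giver's gain is at least the receiver's, that is, the giver arrives no later.

In a feasible schedule, bike $k$ is ridden on an initial segment $[0,d_k)$. We call $d_k$ its *range*, and say that the bike is *abandoned* if $d_k<1$.

**The RBS problem with abandonment limit $\ell$**
**Input:** $m$, the speeds $v_1\ge\dots\ge v_b>1$ with $1\le b\le m$, and $0\le\ell\le b$.
**Output:** A feasible schedule that abandons at most $\ell$ bikes.
**Objective:** Maximize its value.

The case $\ell=0$ is the BS problem, and $\ell=b$ is the unrestricted RBS problem.

We describe schedules by their *rides*, each consisting of an agent, a bike and a half-open interval. Empty rides are discarded. Conditions 1 and 2 hold whenever each agent's rides are disjoint and each bike's rides partition an initial segment.

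For condition 3 we use the following test. Given a target $\sigma$, call a handover *safe* if the receiver's total gain is exactly $\sigma$ and its future gain at the handover is at least the giver's. Subtracting future gains from total gains gives:

**Claim 1.** *If all total gains are at least $\sigma$, every safe handover satisfies condition 3.*

Our lower bounds follow a group of agents that is forced to carry a given set of bikes. A similar argument with chains of handovers appears in [4, Theorem 3.2].

**Lemma 1.** *Fix a feasible schedule and a set $A$ of bikes. There are sets $R_1,\dots,R_N$ of $|A|$ agents each, such that $R_c$ contains all riders of bikes of $A$ in column $c$, and*
$$\sum_{i\in R_{c+1}}\lambda_i(x_c)\le\sum_{i\in R_c}\lambda_i(x_c)\qquad(1\le c<N).$$
*Consequently, if the value is at least $\sigma$ and $\mu_A(x)$ denotes the total rate of $R_c$ for $x$ in column $c$, then $|A|\sigma\le\int_0^1\mu_A(x)\,dx$.*

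*Proof.* Choose any suitable $R_1$. Given $R_c$, let $P$ be the set of riders of bikes of $A$ in column $c+1$. For $i\in P$, let $\pi(i)$ be the rider of the same bike in column $c$. The map $\pi:P\to R_c$ is injective, and $\lambda_{\pi(i)}(x_c)\ge\lambda_i(x_c)$.

Starting from $i\in P\setminus R_c$, apply $\pi$ until the sequence leaves $P$. It cannot cycle, since $\pi$ is injective and $i$ is not in its image. It therefore ends at some $i^*\in R_c\setminus P$ with $\lambda_{i^*}(x_c)\ge\lambda_i(x_c)$. Distinct starting points have distinct endpoints. Replacing each $i^*$ by $i$ gives $R_{c+1}$.

The group's gain grows at rate $\mu_A$ inside columns and never jumps upward between them. It starts at $0$ and ends at no less than $|A|\sigma$. ∎

**Lemma 2** ([2])**.** *In a feasible schedule of value at least $\sigma$ we have $\sum_kw_kd_k\ge m\sigma$, and $w_k\ge\sigma$ for every bike $k$ that is not abandoned.*

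*Proof.* The sum $\sum_kw_kd_k$ equals the sum of all total gains. For the second part, apply Lemma 1 with $A=\{k\}$. ∎

## 3 A Linear Time Algorithm for the BS Problem

By Lemma 2, no BS schedule has value greater than
$$\sigma=\min\Big\{w_b,\ \frac1m\sum_{k=1}^bw_k\Big\}.$$
We attain this value by giving out the bikes one after another, in portions worth $\sigma$. Call the agents $b+1,\dots,m$ *spare*.

**Algorithm WrapAround.** Set $c_1=0$. For $k=1,\dots,b$:

1. If no unused spare agent remains, agent $k$ rides bike $k$ on $[0,1)$, and we go to the next $k$.
2. Otherwise agent $k$ rides bike $k$ on $[0,(\sigma-c_k)/w_k)$.
3. While an unused spare agent remains and bike $k$ is at distance at least $\sigma/w_k$ from the end, a new spare agent rides it for distance $\sigma/w_k$.
4. If the last spare agent has now been used, it keeps bike $k$ to the end.
5. Otherwise let $x$ be the position of bike $k$. Agent $k+1$ rides it on $[x,1)$, and we set $c_{k+1}=w_k(1-x)<\sigma$.

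**Theorem 4.** *WrapAround uses $O(m)$ operations and returns an optimal BS schedule with at most $m-1$ handovers.*

*Proof.* Step 5 cannot occur for $k=b$. If it did, $\sum_kw_k$ would consist of at most $m-1$ shares of size $\sigma$ and a remainder smaller than $\sigma$, contradicting $\sum_kw_k\ge m\sigma$. Hence every spare agent is used, every agent gains at least $\sigma$, and every bike reaches the end.

In step 5 write $c=c_{k+1}$. Since all bikes have rate at least $\sigma$,
$$\frac{\sigma-c}{w_{k+1}}\le1-\frac c\sigma\le1-\frac c{w_k}=x.$$
So the two rides of agent $k+1$ are disjoint, and its gain at $x$ is $\sigma-c$. The giver is either a spare agent, with gain $\sigma$, or agent $k$, with gain $w_kx=w_k-c\ge\sigma-c$. In every other handover the receiver is a spare agent with gain $0$. The schedule is therefore feasible.

Agent $1$ is never a receiver, and every other agent is a receiver at most once. Each ride is computed with a constant number of operations. ∎

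## 4 Optimal and Efficient Algorithm for the RBS Problem

*High-level overview of the algorithm.*

1. We show that the sorted ranges of every feasible schedule satisfy (1) and (2).
2. For a target value $\sigma$, we choose abandonment points greedily, from faster bikes to slower ones. This choice collects at least as much gain as any solution of (1) and (2).
3. We give a subroutine that allocates initial segments of fast bikes among a group of agents.
4. We route the agents one at a time, calling this subroutine whenever some fast bikes have no further surplus to offer.
5. We find the best target by parametric search.

### 4.1 Lower Bound on the Arrival Time

**Lemma 3.** *Let $z_1\ge\dots\ge z_b$ be the sorted ranges of a feasible schedule of value at least $\sigma$. Then (1) and (2) hold. In particular, $\sigma\le\sigma^*$.*

We do not assume that slower bikes are abandoned first.

*Proof.* Inequality (1) follows from Lemma 2 and the rearrangement inequality.

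For (2), let $J$ consist of $j$ bikes with the largest ranges, and let $A$ consist of the $j-q$ bikes of $J$ with the largest labels. Apply Lemma 1 to $A$. Fix $x$ in the interior of column $c$, and let $n=|\{i\le j:z_i>x\}|$ be the number of bikes of $J$ in use there.

Members of $R_c$ ride no bike outside $J$. Indeed, if $n<j$ then no such bike is in use, and if $n=j$ then $R_c$ is exactly the set of riders of $A$.

Rank these $n$ bikes by increasing label. The bike of rank $k$ has rate at most $w_k$. At least $n-(j-q)$ of them have a rider outside $R_c$. Each such bike lies in $J\setminus A$ and so has rank at most $q$. Therefore
$$\mu_A(x)\le\sum_{k=1}^nw_k-\sum_{p=j+1-n}^qw_p, \tag{3}$$
where the last sum is empty if $n\le j-q$.

The term $w_k$ occurs in the first sum exactly when $z_k>x$. The term $w_p$ occurs in the second exactly when $z_{j+1-p}>x$. The right side of (3) thus integrates to the left side of (2), and Lemma 1 gives the result. ∎

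Theorem 4 and Lemma 3 show that $\sigma^*>0$, and (1) shows that $\sigma^*\le w_1$.

### 4.2 Choosing the Abandonment Points

Fix a target $\sigma\in(0,w_1]$. Call bike $k$ *fast* if $w_k\ge\sigma$, and let $s\ge1$ be the number of fast bikes. Put $w_j=0$ for $j>b$.

We define numbers $y_1,\dots,y_m$, where $y_j$ will be the range of bike $j$ for $j\le b$. We use the notation
$$W_j=\sum_{i=1}^jw_iy_i,\qquad G_j=W_j-j\sigma,\qquad H_j(q)=\sum_{p=1}^q\big(w_py_{j+1-p}-\sigma\big),$$
the last for $0\le q\le s\le j$. Set $y_1=\dots=y_s=1$, and for $j=s+1,\dots,m$ set
$$y_j=\frac1{w_1-w_j}\ \min_{1\le q\le s}\Big\{G_{j-1}-\sum_{p=2}^q\big(w_py_{j+1-p}-\sigma\big)\Big\}. \tag{4}$$
The difference $G_j-H_j(q)$ equals the expression in braces minus $(w_1-w_j)y_j$. So (4) is equivalent to
$$G_j=\max_{1\le q\le s}H_j(q). \tag{5}$$
Let $q_j$ be the least maximizer in (5). Equation (5) also holds for $j=s$, where we take the maximizer $q_s=s$.

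Call $\sigma$ *admissible* if $G_j\ge0$ for all $s\le j\le m$.

**Lemma 4.** *Suppose that $1\ge z_1\ge\dots\ge z_b\ge0$ satisfies (1) and (2), and put $Z_j=\sum_{i\le j}w_iz_i$. Then $W_j\ge Z_j$ for all $j\le b$, and $\sigma$ is admissible. In particular, every $\sigma\in(0,\sigma^*]$ is admissible.*

*Proof.* We show by induction that $D_j=W_j-Z_j\ge0$. This is clear for $j\le s$. Let $s<j\le b$ and $q=q_j$. Put $\rho_p=w_p/w_{j+1-p}$, so that $\rho_1\ge\dots\ge\rho_q>0$ and $\rho_1>1$.

The equation $G_j=H_j(q)$ says that $y$ satisfies constraint (2) for $(j,q)$ with equality. Comparing with the same constraint for $z$ gives
$$D_j-\sum_{p=1}^q\rho_p\,(D_{j+1-p}-D_{j-p})\le0.$$
Summation by parts turns this into
$$(\rho_1-1)D_j\ \ge\ \sum_{p=1}^{q-1}(\rho_p-\rho_{p+1})D_{j-p}+\rho_qD_{j-q}. \tag{6}$$
All coefficients on the right are non-negative, so $D_j\ge0$.

The terms $w_iz_i$ are non-increasing. Hence $W_j\ge Z_j\ge(j/b)Z_b\ge j\sigma$ for $j\le b$. For $b<j\le m$ we have $W_j=W_b\ge m\sigma\ge j\sigma$. Thus $\sigma$ is admissible. Finally, a vector $z$ satisfying (1) and (2) for $\sigma^*$ also satisfies them for every smaller target. ∎

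**Lemma 5.** *If $\sigma$ is admissible, then $1=y_s\ge y_{s+1}\ge\dots\ge y_m\ge0$ and $q_s\ge q_{s+1}\ge\dots\ge q_m$.*

*Proof.* We use induction on $j>s$. The earlier $y_i$ are non-negative, so the expression in braces in (4) satisfies
$$G_{j-1}-\sum_{p=1}^{q-1}(w_{p+1}y_{j-p}-\sigma)\ \ge\ G_{j-1}-H_{j-1}(q-1)\ \ge\ 0.$$
The last step uses admissibility if $q=1$, and (5) otherwise. Hence $y_j\ge0$.

Next define
$$\Delta_j(q)=H_{j-1}(q)-H_j(q)=\sum_{p=1}^qw_p\,(y_{j-p}-y_{j+1-p}),$$
and take $q=q_{j-1}$. From $G_j\ge H_j(q)$ and $G_{j-1}=H_{j-1}(q)$ we get
$$\sigma\le w_jy_j+\Delta_j(q). \tag{7}$$
For $j=s+1$ this reads $(w_1-w_j)(1-y_j)\ge\sigma-w_j$, so $y_j<1$.

For $j>s+1$, the relations $G_{j-1}=H_{j-1}(q)$ and $G_{j-2}\ge H_{j-2}(q)$ give
$$\sigma\ge w_{j-1}y_{j-1}+\Delta_{j-1}(q).$$
By the induction hypothesis,
$$\Delta_j(q)-w_1(y_{j-1}-y_j)=\sum_{p=1}^{q-1}w_{p+1}(y_{j-1-p}-y_{j-p})\le\Delta_{j-1}(q).$$
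Combining these two inequalities with (7) yields
$$w_jy_j+w_1(y_{j-1}-y_j)\ge w_{j-1}y_{j-1}\ge w_jy_{j-1}.$$
Since $w_1>w_j$, it follows that $y_j\le y_{j-1}$.

The function $\Delta_j$ is now non-decreasing. As $H_j=H_{j-1}-\Delta_j$, every $q'>q_{j-1}$ satisfies $H_j(q')\le H_j(q_{j-1})$. So $q_j\le q_{j-1}$. ∎

### 4.3 Allocating a Staircase of Fast Bikes

For $p\le s$, we call agent $p$ the *owner* of bike $p$.

**Definition 2.** A *staircase* is a possibly empty set of consecutive fast bikes $g,\dots,h$, with *ends* $0\le e_g\le\dots\le e_h\le1$, such that
$$S_i:=\sum_{p=i}^h(w_pe_p-\sigma)\ge0\qquad(g\le i\le h).$$
We put $S_{h+1}=0$. To *allocate* the staircase is to partition the segment $[0,e_p)$ of each bike $p$ into rides, so that each agent's rides are disjoint.

The next lemma shows that a staircase can always support its owners. Under a further condition it can also support one more agent, the *guest*. Gains in the lemma refer to the rides that it allocates.

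**Lemma 6.**

*(a) A staircase can be allocated to its owners so that each gains at least $\sigma$ and all handovers are safe.*

*(b) Let a start point $e_{g-1}\ge0$, no larger than any end, and a demand $\delta\ge0$ satisfy*
$$\delta\le\sum_{p=g}^iw_p(e_p-e_{p-1})+S_{i+1}\qquad(g-1\le i\le h). \tag{8}$$
*Then the staircase can be allocated to its owners and a guest so that:*

- *each owner gains at least $\sigma$, and handovers between owners are safe;*
- *the guest gains exactly $\delta$, rides only within $[e_{g-1},e_h)$, and is never a giver;*
- *at each handover to the guest, its future gain is at least the giver's.*

*Proof.* We use induction on the number of bikes, proving (a) before (b) for each size. For the empty staircase, (8) forces $\delta=0$ and both parts are trivial.

(a) Agent $g$ rides bike $g$ on $[0,e_g)$. It then becomes the guest of the staircase $g+1,\dots,h$, with start point $e_g$ and demand $\delta=\max\{0,\sigma-w_ge_g\}$. The right side of (8) is non-negative, and for $g\le i\le h$,
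$$w_ge_g+\sum_{p=g+1}^iw_p(e_p-e_{p-1})+S_{i+1}\ \ge\ w_ie_i+S_{i+1}=\sigma+S_i\ \ge\ \sigma.$$
So (8) holds and (b) applies. If $\delta=0$, agent $g$ gains at least $\sigma$ and is never a receiver. Otherwise its total gain is exactly $\sigma$, and the handovers to it are safe.

(b) For $t\in[e_{g-1},e_h]$, the *cut at $t$* gives the guest, at each $x\in[t,e_h)$, the bike of least label $p$ with $e_p>x$. The unallocated part of bike $p$ then ends at
$$e_p(t)=\min\{e_p,\max\{t,e_{p-1}\}\}\in[e_{p-1},e_p].$$
These new ends are still sorted. Let $\gamma(t)$ be the guest's gain from the cut. The function $\gamma$ is continuous and strictly decreasing, and $\gamma(e_h)=0$. Also $\gamma(e_{g-1})\ge\delta$, by (8) with $i=h$. After the cut, the sums in Definition 2 become
$$S_i(t)=S_i-\gamma(\max\{t,e_{i-1}\}). \tag{9}$$

Cut at the largest $t$ for which $\gamma(t)=\delta$ or $S_i(t)=0$ for some $g\le i\le h$. By continuity this $t$ exists, $\gamma(t)\le\delta$, and all $S_i(t)\ge0$.

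*Case 1: $\gamma(t)=\delta$.* Apply (a) to the staircase with ends $e_p(t)$.

*Case 2: $\gamma(t)<\delta$ and $S_i(t)=0$.* We have $t\ge e_{i-1}$, since otherwise (9) gives $S_i(e_{i-1})=0$, contrary to the choice of $t$. So bikes $g,\dots,i-1$ are untouched, and $\gamma(t)=S_i$. The first inequality of (8) is $\delta\le S_g$. Hence $S_i<S_g$, and $i>g$.

We *split* the staircase. Apply (a) to bikes $i,\dots,h$ with their new ends. Apply (b) to bikes $g,\dots,i-1$, with the same guest and start point and with demand $\delta-S_i$. This is allowed: their suffix sums are $S_k-S_i=S_k(t)\ge0$, and both sides of each remaining inequality (8) decrease by $S_i$. The guest's new rides lie to the left of $e_{i-1}\le t$, so they are disjoint from the cut.

In both cases, the only handovers not covered by induction are at the beginnings of the rides in the cut. They go from an owner to the guest, at points $x\ge t$. At every point of $[t,1)$, the guest's rate is at least that of any owner. Its future gain at $x$ is therefore at least the giver's. The guest receives only final parts of the segments $[0,e_p)$, so it is never a giver. ∎

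By (9), the cut point solves
$$\gamma(t)=\min\big(\{\delta\}\cup\{S_i: g\le i\le h,\ S_i\le\gamma(e_{i-1})\}\big).$$
Since $\gamma$ is piecewise linear with breakpoints $e_p$, one cut takes $O(b)$ operations and creates at most $b$ rides.

### 4.4 Finding a Schedule for an Admissible Target

**Algorithm Staircase.** Compute all $y_j$ and $q_j$ from (4). For $j=s+1,\dots,m$, perform *stage $j$*:

1. Agent $j$ rides bike $j$ on $[0,y_j)$ and abandons it. If $j>b$, it walks this part instead.
2. For $p=1,\dots,q_j$, agent $j$ rides bike $p$ on $[y_{j+1-p},\,y_{j-p})$.
3. Apply Lemma 6(b) to bikes $q_j+1,\dots,q_{j-1}$ with ends $e_p=y_{j-p}$. The guest is agent $j$, the start point is $y_{j-q_j}$, and the demand is $\delta=H_{j-1}(q_{j-1})-H_{j-1}(q_j)$.

Finally, apply Lemma 6(a) to bikes $1,\dots,q_m$ with ends $e_p=y_{m+1-p}$.

**Theorem 5.** *If $\sigma$ is admissible, Staircase returns a feasible schedule of value at least $\sigma$ in which every fast bike reaches the end. It uses $O(mb)$ operations. The schedule has $O(mb)$ handovers and size at most $3m$.*

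*Proof.* We first check the hypotheses of Lemma 6. By Lemma 5, the start points and ends are correctly ordered. In step 3, equation (5) gives
$$S_i=H_{j-1}(q_{j-1})-H_{j-1}(i-1)\ge0.$$
Moreover $\delta=S_{q_j+1}$, so condition (8) reduces to
$$\sum_{p=q_j+1}^i(w_pe_{p-1}-\sigma)\le0.$$
The left side equals $H_j(i)-H_j(q_j)$, which is non-positive by (5). In the final call, $S_i=G_m-H_m(i-1)$. This is non-negative by (5) for $i>1$, and by admissibility for $i=1$.

By induction, the following holds after stage $j$.

- Agents $q_j+1,\dots,j$ have received all their rides, and no other agent has received any.
- Bikes $q_j+1,\dots,s$ are allocated on all of $[0,1)$.
- For $p\le q_j$, exactly the segment $[0,y_{j+1-p})$ of bike $p$ is unallocated.

So at the end, the rides of each fast bike partition $[0,1)$.

The three steps of stage $j$ give agent $j$ rides within $[0,y_j)$, $[y_j,y_{j-q_j})$ and $[y_{j-q_j},1)$, respectively. Its rides are thus disjoint, and its total gain is
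$$w_jy_j+\Delta_j(q_j)+\delta=w_jy_j+G_{j-1}-G_j=\sigma.$$
Each owner gains at least $\sigma$ by Lemma 6.

Next we show that every handover is safe. If the receiver's ride was allocated by Lemma 6, then the giver's ride was allocated by the same call. The handover is safe by that lemma, since the guest of stage $j$ has total gain exactly $\sigma$.

Otherwise the receiver is some agent $j$ starting a ride of step 2, at a point $x\ge y_j$. The preceding part of that bike is unallocated after stage $j$, so the giver receives all its rides later. Consider any $x'\ge x$. Bikes with labels above $j$ have range at most $y_j$. Hence at $x'$ the giver either walks or rides a bike $p'\le q_j$ with $x'<y_{j+1-p'}$. In the second case, step 2 puts agent $j$ on a bike with label less than $p'$ at $x'$. So from $x$ onward the receiver's rate is at least the giver's, and the handover is safe. Claim 1 now gives feasibility.

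It remains to count. Evaluating (4) for all $j$ takes $O(mb)$ operations. Every cut is either the first cut for its guest or follows a split. Each agent becomes a guest at most once. Each split permanently separates two consecutive bikes, so there are fewer than $b$ splits. Thus there are fewer than $m+b$ cuts, which gives the bounds on operations and handovers. Every ride endpoint in $(0,1)$ is a cut point or some $y_j$ with $j>s$, so the size is at most $3m$. ∎

### 4.5 Finding the Optimal Target

**Theorem 6.** *The optimal value is $\sigma^*$ for $\ell=b$, and $\min\{\sigma^*,w_{b-\ell}\}$ for $\ell<b$. With this target, Staircase returns an optimal schedule. The number $\sigma^*$ can be computed in $O(b^3\log b)$ operations, and the whole algorithm is strongly polynomial.*

*Proof.* No feasible schedule has value above $\sigma^*$, by Lemma 3. If at most $\ell<b$ bikes are abandoned, one of the bikes $b-\ell,\dots,b$ reaches the end. The value is then at most $w_{b-\ell}$, by Lemma 2.

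Conversely, the stated target is admissible by Lemma 4, and Theorem 5 attains it. For $\ell<b$, the bikes $1,\dots,b-\ell$ are fast for this target, so at most $\ell$ bikes are abandoned.

Lemmas 3 and 4 and Theorem 5 also show that $\sigma\in(0,w_1]$ is admissible exactly when $\sigma\le\sigma^*$. This can be tested in $O(b^2)$ operations, since it suffices to check $G_s,\dots,G_b\ge0$ and $W_b\ge m\sigma$.

We now use parametric search. If $w_1$ is admissible, then $\sigma^*=w_1$. Otherwise a binary search finds $s$ with $w_{s+1}\le\sigma^*<w_s$. Starting from this interval, we process $j=s+1,\dots,b$. We maintain an interval $[\alpha,\beta)$ containing $\sigma^*$ such that $y_1,\dots,y_{j-1}$ are known affine functions of $\sigma$ on $(\alpha,\beta)$.

By (4), $y_j$ is then the minimum of $s$ affine functions. We compute its at most $s-1$ breakpoints and locate $\sigma^*$ among them with $O(\log b)$ tests. On the resulting smaller interval, $y_j$ is affine too.

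After $j=b$, admissibility on $(\alpha,\beta)$ is a system of $O(b)$ non-strict affine inequalities in $\sigma$. If the system has a solution in $(\alpha,\beta)$, then $\sigma^*$ is the largest one. Otherwise $\sigma^*=\alpha$. The total cost is $O(b^3\log b)$.

Finally, suppose the input is rational. As affine functions of $\sigma$, the $y_j$ and the cut points solve triangular linear systems with $O(m)$ unknowns. The coefficients are sums of polynomially many terms $\pm1$ and $\pm w_k$. Every target that we test or use is an input rate, or a root of an affine equation formed from these functions. By Cramer's rule, all numbers have polynomial bit length. ∎

## 5 How Many Handovers Are Needed

For the BS problem we use a connectivity argument that is standard for counting preemptions.

**Theorem 7.** *For all $1\le b<m$ there is a BS instance in which every optimal schedule has at least $m-1$ handovers.*

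*Proof.* Take $w_1=\frac12(1+\frac1m)$ and $w_2=\dots=w_b=\frac12$. By Theorem 4, the optimal value is $\sigma=\frac1m\sum_kw_k=(b+\frac1m)/(2m)$. So in an optimal schedule every agent gains exactly $\sigma$.

Join each agent to the bikes that it rides. Suppose this graph has a component not containing bike $1$, with $a$ agents and $k$ bikes. Every bike has a rider, so $0<a<m$. Counting gains gives $a\sigma=k/2$, that is, $ab+a/m=km$. This is impossible, since $a/m$ is not an integer.

The graph is therefore connected and has at least $m+b-1$ edges. A bike with $d$ riders has at least $d-1$ handovers, so there are at least $m-1$ in total. ∎

With abandonment, the tight constraints in (2) can force many more handovers.

**Theorem 8.** *For every $r\ge2$ there is an unrestricted RBS instance with $m=3r$ and $b=2r$ in which every optimal schedule has at least $r(r-1)/2$ handovers.*

*Proof.* Choose $1>w_1>\dots>w_r>\frac34$ and let $\varepsilon=\frac1{4r}$. For $1\le i\le r$, put $y_i=1$ and $y_{r+i}=1-i\varepsilon$. Define
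$$\sigma=\frac1{2r}\sum_{p=1}^rw_py_{b+1-p},\qquad w_{r+i}=\frac{\sigma-\varepsilon(w_1+\dots+w_i)}{y_{r+i}}.$$
Every product $w_py_i$ with $p\le r$ and $i\le b$ lies in $(\frac9{16},1)$. Hence $\frac14<\sigma<\frac12$ and $w_{r+i}>0$. Write $a_0=\sigma$ and $a_i=w_{r+i}$. Inductively $a_{i-1}\le\sigma<w_i$, and so
$$a_iy_{r+i}=a_{i-1}y_{r+i-1}-\varepsilon w_i<a_{i-1}y_{r+i}.$$
Thus $\sigma>w_{r+1}>\dots>w_b$, and $s=r$.

For $r\le j\le b$ the function $H_j$ is strictly increasing. For $r<j\le b$ we also have
$$G_j-G_{j-1}=-\varepsilon(w_1+\dots+w_{j-r})=H_j(r)-H_{j-1}(r).$$
So (5) holds with $q_j=r$, and $y_1,\dots,y_b$ are the numbers defined by (4). Furthermore $G_b=H_b(r)=r\sigma$, which means $W_b=m\sigma$. Hence $\sigma$ is admissible.

Consider any feasible schedule of value at least $\sigma$, with ranges $d_k$ and sorted ranges $z_k$. Lemmas 2–4 give
$$m\sigma\le\sum_kw_kd_k\le Z_b\le W_b=m\sigma.$$
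So $\sigma$ is the optimal value and $D_b=0$. In (6) we have $\rho_1>\rho_2$, so $D_j=0$ implies $D_{j-1}=0$ for $j>r$. It follows that $z_k=y_k$ for all $k\le b$. The rates are distinct, so equality in the rearrangement inequality gives $d_k=y_k$.

For $r<j\le b$, constraint (2) with $q=r$ is now tight. In the proof of Lemma 3 it corresponds to $A=\{r+1,\dots,j\}$. Hence (3) and all inequalities in Lemma 1 are equalities for this set.

Let $r\le n<b$ with $n\le j$, and let $x\in(y_{n+1},y_n)$ be interior to a column $c$. Equality in (3) forces $R_c$ to consist of the riders of the bikes
$$\{1,\dots,j-n\}\cup\{r+1,\dots,n\}.$$
Their combined gain at $x$ is the integral of the right side of (3) over $[0,x]$, which does not depend on the schedule. This also holds trivially for $j=n=r$. Subtract the case $j=n+p-1$ from the case $j=n+p$. We find that, for $1\le p\le b-n$, the gain at $x$ of the rider of bike $p$ is the same in all optimal schedules.

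Now let $r<n<b$ and $1\le p\le b-n$. In the schedule built by Staircase, bike $p$ passes at $y_n$ from agent $n+p$ to agent $n+p-1$. Both have total gain $\sigma$, and their future gains differ by $\varepsilon(w_p-w_{p+n-r})>0$. So the gain of the rider of bike $p$ jumps at $y_n$, and it does so in every optimal schedule. The gain of a single agent is continuous, so each jump is a handover. There are $r(r-1)/2$ such pairs $(n,p)$. ∎

## 6 Conclusion

We have determined the optimal arrival time for every abandonment limit and given a strongly polynomial algorithm that attains it. This answers the first open question of [2]. Without abandonment, linear time and $m-1$ handovers suffice, while with abandonment quadratically many handovers can be necessary.

Several questions remain. We do not know whether $\sigma^*$ can be computed in nearly linear time, or how hard it is to minimize the number of handovers among the optimal schedules of a given instance. Our proofs use a common starting point and identical agents, so they do not cover the variants proposed in [2] with different starting points or rider-dependent speeds.
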